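\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\FS}{\mathbf{F}_{\Sigma}}
\newcommand{\Fb}{\overline{\mathbf{F}}}
\newcommand{\sL}{\boldsymbol{\sigma}^2_L}
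\newcommand{\est}{\hat{\xi}_N}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vech}{vech}

\title{Moment estimation for L\'evy-driven graph supOU processes:\\
An elementary proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Mehta and Veraart that the
generalised method of moments estimator of a graph supOU process is consistent and
asymptotically normal. We observe that the moment function is an absolutely convergent
series of white noises, each with a finite range of dependence. The triangle inequality
then reduces its central limit theorem to the one for independent and identically
distributed variables. The proof needs only four moments. In the Gamma model it covers
every shape parameter $\alpha>2$, which is the whole range in which the long-run variance
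of the moment function exists.
\end{abstract}
\emph{MSC classes:} 62M10, 62F12, 60F05, 60G10, 60G57.

\section{Introduction}
Superpositions of Ornstein-Uhlenbeck (supOU) processes are obtained by randomising the
rate of mean reversion, and their autocorrelations can decay polynomially. They are due to
\cite{BN01} and, in several dimensions, to \cite{BNS11}. \cite{MV} combined them with the
graph Ornstein-Uhlenbeck process of \cite{CV22} to model time series on a network. Their
main theoretical result is the consistency and asymptotic normality of a generalised
method of moments (GMM) estimator. The univariate counterparts were proved by \cite{STW15}
and \cite{CS19}, respectively.

The substantial part of this result is a central limit theorem for the first and second
sample moments. \cite{MV} follow the route of \cite{CS19}, see also \cite{CSS22}, which is
the only one we know of in the literature on these estimators. One proves that the process
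is weakly dependent, bounds its dependence coefficients, transfers the bound to products by
a truncation argument, and finally verifies the projective criterion of \cite{DR00}. The
transfer costs additional moments and part of the rate of decay.

Other methods are available for related problems. For univariate L\'evy-driven moving
averages with a non-random kernel, \cite{CL13} compute the covariances of the lagged
products exactly, apply the central limit theorem for $m$-dependent sequences to a
truncated kernel, and then remove the truncation. For the time integral of a univariate
supOU process, \cite{GLT19} determine the limit under both short and long memory.

Our contribution is a proof that starts from the Lindeberg-L\'evy theorem. We split the
driving noise at the observation times and multiply out the moment function. As time
varies, each resulting term is a white noise, and the standard deviations of these white
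noises are summable. We then divide time into long blocks and discard the terms that reach
back into an earlier block. What remains is a sum of independent and identically
distributed (i.i.d.) variables, and what was discarded is small by the triangle
inequality. We need no dependence coefficients, no central limit theorem for dependent
variables and no formula for the covariances of products. The argument also works under
weaker hypotheses than those of \cite{MV}.

The ingredients are classical. Products of linear processes are expanded in this way by
\cite{PS92}, among others. Summing the $L^2$-norms of martingale differences is the idea of
\cite{Han73}, whose criterion our expansion satisfies, although we do not invoke his
theorem. Approximation by independent blocks goes back to \cite{Ber27} and \cite{HR48}, and
the passage from sample moments to the estimator is that of \cite{Han82}. What we add is
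the observation that, for supOU processes, a single estimate replaces both the truncation
and the limit theory for dependent sequences.

Section~\ref{sec:model} recalls the model and introduces our short-memory condition.
Section~\ref{sec:gmm} treats identifiability, states the main results and compares them
with those of \cite{MV}. Section~\ref{sec:concl} concludes. The main results are proved in
Appendix~\ref{app}, where Section~\ref{app:clt} contains the central argument.

\section{Graph supOU processes}\label{sec:model}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_p$ for the
$L^p$-norm of a random variable, and $\sigma(\cdot)$ for the spectrum of a matrix. The set
$M_d^-$ consists of the real $d\times d$ matrices whose eigenvalues have negative real
parts. The operator $\vech$ lists the entries on and below the diagonal. The letter $C$
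denotes a finite constant that may change from line to line.

\subsection{L\'evy bases and the definition of the process}
Let $\Lambda$ be an $\R^d$-valued L\'evy basis on $M_d^-\times\R$ with generating quadruple
$(\gamma,\boldsymbol{\Sigma},\nu,\pi)$. That is, $\Lambda$ is an independently scattered
random measure with $\E(e^{iu^\top\Lambda(B)})=e^{\Phi(u)\Pi(B)}$, where $\Phi$ is the
L\'evy-Khintchine exponent of $(\gamma,\boldsymbol{\Sigma},\nu)$, and
$\Pi(d\bQ,ds)=\pi(d\bQ)\,ds$ for a probability measure $\pi$. We work with finite second
moments throughout, so $\int\|x\|^2\nu(dx)<\infty$, and we put
$\mu_L=\gamma+\int_{\|x\|>1}x\,\nu(dx)$ and $\sL=\boldsymbol{\Sigma}+\int xx^\top\nu(dx)$.

For a $\Lambda$-integrable $\R^d$-valued function $h$, the integral
$I=\int h^\top d\Lambda$ has cumulant function $u\mapsto\int\Phi(uh)\,d\Pi$, see
\cite{RR89} and \citet[Section~2]{CS19}. Differentiation at zero gives
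\begin{equation}\label{eq:mom}
\begin{gathered}
\E(I)=\int h^\top\mu_L\,d\Pi,\qquad \var(I)=\int h^\top\sL h\,d\Pi,\\
\|I-\E(I)\|_4^4=3\var(I)^2+\iint(h^\top x)^4\,\nu(dx)\,d\Pi,
\end{gathered}
\end{equation}
whenever the integrals converge absolutely.

Suppose that there are measurable functions $\kappa\ge1$ and $\rho>0$ on $M_d^-$ such that
\begin{equation}\label{eq:exist}
\|e^{\bQ s}\|\le\kappa(\bQ)e^{-\rho(\bQ)s}\ \text{ for all }s\ge0,\ \pi\text{-a.s.},
\qquad \int\frac{\kappa^2}{\rho}\,d\pi<\infty .
\end{equation}
Then, by \citet[Theorem~3.1]{BNS11}, the supOU process
\[
X_t=\int_{M_d^-}\int_{-\infty}^te^{\bQ(t-s)}\Lambda(d\bQ,ds),\qquad t\in\R,
\]
is well defined and stationary. We set $\mu=\E(X_0)$ and $\bV=\var(X_0)$.

Now let $\mathbf{A}$ be the adjacency matrix of an undirected graph on $\{1,\dots,d\}$
without loops. Let $\bD$ be the diagonal matrix with entries $1/\max\{1,\deg(i)\}$, and put
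$\bB=\bD\mathbf{A}$; this is the matrix $\bar{\mathbf{A}}^\top$ of \cite{MV}. We call $X$ a
\emph{graph supOU process} if $\pi$ is concentrated on matrices of the form
$\bQ=-(\theta_2\bI+\theta_1\bB)$ with $\theta_1,\theta_2\in\R$.

We have $\bB=\bD^{1/2}\bS\bD^{-1/2}$, where $\bS=\bD^{1/2}\mathbf{A}\bD^{1/2}$ is symmetric,
and $\bB$ is non-negative with row sums at most one. Hence $\sigma(\bB)\subset[-1,1]$ and,
$\pi$-almost surely,
\begin{equation}\label{eq:bound}
\|e^{\bQ s}\|\le\sqrt d\,e^{s\max\sigma(\bQ)}\le\sqrt d,\qquad s\ge0 .
\end{equation}

\subsection{Parametric models}\label{sec:par}
The two specifications of \cite{MV} take $\bQ=\theta_2\bK$, where $\bK=-(\bI+c\bB)$ for a
fixed $|c|<1$, and regard $\pi$ as the law of $\theta_2>0$. Put
\[
\tau=\int\theta_2^{-1}\pi(d\theta_2),\qquad
\ell(x)=\tau^{-1}\int\theta_2^{-1}e^{-\theta_2x}\pi(d\theta_2).
\]
Rescaling time by $\theta_2$ in \eqref{eq:mom} yields
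$\bV=\tau\int_0^\infty e^{\bK s}\sL e^{\bK^\top s}ds$ and, for $t\ge0$,
\begin{equation}\label{eq:second}
\bK\mu=-\tau\mu_L,\qquad \bK\bV+\bV\bK^\top=-\tau\sL,\qquad
\cov(X_0,X_t)=\bV\,\ell\bigl(t(\bI+c\bB)\bigr)^\top .
\end{equation}
In the \emph{Gamma model}, $\pi=\Gamma(\alpha,1)$ with $\alpha>1$, so that
$\ell(x)=(1+x)^{1-\alpha}$. In the \emph{mixture model}, $\pi=\sum_kw_k\delta_{\lambda_k}$,
so that $\ell(x)=\sum_k\phi_ke^{-\lambda_kx}$ with $\phi_k=w_k/(\tau\lambda_k)$.

\subsection{A short-memory condition}
Fix a sampling interval $\Delta>0$. Our only condition on the memory of $X$ will be
\begin{equation}\label{eq:short}
\sum_{j=0}^\infty\beta_j<\infty,\qquad\text{where}\quad
\beta_j:=\Bigl(\int_{M_d^-}\int_{j\Delta}^{(j+1)\Delta}\|e^{\bQ s}\|^2\,ds\,\pi(d\bQ)\Bigr)^{1/2}.
\end{equation}
The hypothesis of \cite{MV} concerns instead the function defined in their Theorem~A.6,
\[
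\widehat\zeta(r)=\Bigl(C\|\sL\|\int\frac{\kappa^2}{2\rho}e^{-2\rho r}d\pi
+\|\mu_L\|\int\frac{\kappa}{\rho}e^{-\rho r}d\pi\Bigr)^{1/2},\qquad C>0 .
\]

\begin{proposition}\label{prop:short}
Condition \eqref{eq:short} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\sL\neq0$ and $\widehat\zeta(r)=O(r^{-\epsilon})$ for some $\epsilon>1$;
\item[(ii)] the Gamma model with $\alpha>2$;
\item[(iii)] the mixture model with $\inf_k\lambda_k>0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
In case (i), \eqref{eq:exist} gives
$\beta_j^2\le\int\frac{\kappa^2}{2\rho}e^{-2\rho j\Delta}d\pi\le C\widehat\zeta(j\Delta)^2$.
In the parametric models, \eqref{eq:bound} gives
$\beta_j^2\le d\Delta\int e^{-2(1-|c|)j\Delta\theta_2}\pi(d\theta_2)$. The last integral
equals $(1+2(1-|c|)j\Delta)^{-\alpha}$ in case (ii) and decays exponentially in case (iii).
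\end{proof}

\section{Parameter estimation}\label{sec:gmm}
We observe $X_\Delta,\dots,X_{N\Delta}$ and wish to estimate a finite-dimensional parameter
$\xi\in\Xi$ with true value $\xi_0\in\Xi$. Fix a maximal lag $m\ge1$ and stack the
statistics
\[
H_t=\bigl(X_{t\Delta},\ \vech(X_{t\Delta}X_{t\Delta}^\top),\ \dots,\
\vech(X_{t\Delta}X_{(t+m)\Delta}^\top)\bigr)
\]
into a column vector. Let $g(\xi)$ be the mean of $H_t$ under the parameter $\xi$. The
moment function is $H_t-g(\xi)$, and its sample mean is
\[
f_N(\xi)=\frac1{N-m}\sum_{t=1}^{N-m}H_t-g(\xi).
\]
Given random symmetric positive definite matrices $\bW_N$, the GMM estimator $\est$ is any
measurable minimiser of $f_N(\xi)^\top\bW_Nf_N(\xi)$ over $\Xi$.

\subsection{Parameter identifiability}
\begin{assumption}\label{as:id}
If $\xi_k\in\Xi$ and $g(\xi_k)\to g(\xi_0)$, then $\xi_k\to\xi_0$.
\end{assumption}

This holds if $\Xi$ is compact, $g$ is continuous and $g(\xi)=g(\xi_0)$ only for
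$\xi=\xi_0$. In the models of Section~\ref{sec:par}, we have
$\xi=(\vartheta,c,\mu_L,\vech\sL)$, where $\vartheta$ parametrises $\pi$. \cite{MV} discuss
their identifiability in terms of the full autocovariance matrices. However, these matrices
need not be symmetric, and $g$ records only their lower triangles. We therefore include a
proof that the triangles suffice.

\begin{proposition}\label{prop:id}
Suppose that the graph has an edge and that $\bV$ is invertible at $\xi_0$. Consider either
the Gamma model, with $\vartheta=\alpha$, or the mixture model with $n$ atoms
$0<\lambda_1<\dots<\lambda_n$, positive weights and $m\ge2n-1$, with
$\vartheta=(\lambda_1,\dots,\lambda_n,w_1,\dots,w_{n-1})$. Then $g$ is smooth,
$g(\xi)=g(\xi_0)$ only for $\xi=\xi_0$, and the Jacobian of $g$ at $\xi_0$ has full column
rank.
\end{proposition}

\subsection{Main results}
In the following two theorems, $X$ is an arbitrary graph supOU process with finite second
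moments.

\begin{theorem}[Consistency]\label{th:cons}
Suppose that Assumption~\ref{as:id} holds and that the condition numbers
$\|\bW_N\|\,\|\bW_N^{-1}\|$ are bounded in probability. Then
$\est\xrightarrow{\mathrm P}\xi_0$ as $N\to\infty$.
\end{theorem}

\begin{assumption}\label{as:reg}
The point $\xi_0$ is interior to $\Xi$, the map $g$ is continuously differentiable near
$\xi_0$, and $\Fb:=-\partial g(\xi_0)/\partial\xi^\top$ has full column rank.
\end{assumption}

\begin{assumption}\label{as:W}
$\bW_N\xrightarrow{\mathrm P}\bW$ for a deterministic positive definite matrix $\bW$.
\end{assumption}

\begin{theorem}[Asymptotic normality]\label{th:AN}
Suppose that $\int\|x\|^4\nu(dx)<\infty$, and that \eqref{eq:short} and
Assumptions~\ref{as:id}--\ref{as:W} hold. Then the series
$\FS=\sum_{t\in\Z}\cov(H_0,H_t)$ converges absolutely and, as $N\to\infty$,
\begin{equation}\label{eq:AN}
\sqrt N(\est-\xi_0)\xrightarrow{d}\mathrm N(0,\mathbf M\FS\mathbf M^\top),
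\qquad\mathbf M=(\Fb^\top\bW\Fb)^{-1}\Fb^\top\bW .
\end{equation}
\end{theorem}

Combining the theorems with Propositions~\ref{prop:short} and~\ref{prop:id}, we obtain the
following.

\begin{corollary}\label{cor}
In the setting of Proposition~\ref{prop:id}, let $\Xi$ be compact and let the condition
numbers of $\bW_N$ be bounded in probability. Then $\est$ is consistent. Suppose further
that $\xi_0$ is interior to $\Xi$, that $\int\|x\|^4\nu(dx)<\infty$, that
Assumption~\ref{as:W} holds and, in the Gamma model, that the true value of $\alpha$
exceeds $2$. Then \eqref{eq:AN} holds.
\end{corollary}

\begin{remark}[Comparison of the hypotheses]
These results contain Theorems~3.5 and~3.6 of \cite{MV}. The latter assumes moments of
order $4+\delta$, a positive definite $\FS$, and $\widehat\zeta(r)=O(r^{-\epsilon})$ with
\[
\epsilon>\epsilon_\delta:=\Bigl(1+\frac1\delta\Bigr)\frac{3+\delta}{2+\delta}>1 .
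\]
If $\FS$ is positive definite, then no non-trivial linear combination of the coordinates of
$X_0$ is constant. So $\bV$ is invertible and $\sL\ne0$, and
Proposition~\ref{prop:short}(i) yields \eqref{eq:short}.

We have spelt out three conventions that are tacit in their statements.
\begin{enumerate}
\item[(i)] For normality, $\xi_0$ is an interior point. If, say, the true $\alpha$ were the
smallest value allowed by $\Xi$, the estimation error could not be negative.
\item[(ii)] The weights do not degenerate. For consistency, \cite{MV} ask that
$\bW_N-\overline{\bW}_N\xrightarrow{\mathrm P}0$ for deterministic positive definite
$\overline{\bW}_N$. We take the eigenvalues of $\overline{\bW}_N$ to stay in a compact
subset of $(0,\infty)$, which implies our condition. Without some such restriction the
requirement is empty, since any $\bW_N$ can be rescaled to tend to zero without changing
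$\est$.
\item[(iii)] The model is not degenerate. Without an edge, $c$ plays no role, and the atoms
of a mixture can only be recovered up to their order. The identification argument of
\cite{MV} also inverts $\bV$, and it treats mixtures with $n$ distinct atoms using $2n$
lags. An unrestricted infinite mixture cannot be recovered from finitely many moments, but
Theorems~\ref{th:cons} and~\ref{th:AN} apply to any parametric family of infinite mixtures
that satisfies their assumptions.
\end{enumerate}
\end{remark}

\begin{remark}[The range of $\alpha$]
In the Gamma model, \citet[Remark~3.7]{MV} state the rate
$\widehat\zeta(r)=O(r^{-\alpha/2})$, and hence the range $\alpha>2\epsilon_\delta$. Their
calculation takes $\kappa(\theta_2\bK)=\theta_2\kappa(\bK)$, which violates $\kappa\ge1$
for small $\theta_2$. With $\kappa$ constant, as in \eqref{eq:bound}, the order is
$r^{-(\alpha-1)/2}$, and their argument covers $\alpha>1+2\epsilon_\delta>3$.
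Corollary~\ref{cor} establishes the stated range and extends it to all $\alpha>2$.

This is optimal for \eqref{eq:AN}. Indeed, if $\bB^\top u=au$ with $u\ne0$, then
\eqref{eq:second} gives
\[
\cov(u^\top X_0,u^\top X_{t\Delta})=(1+t\Delta(1+ca))^{1-\alpha}\,u^\top\bV u,\qquad t\ge0,
\]
so the series $\FS$ diverges for $\alpha\le2$.
\end{remark}

\section{Conclusion and outlook}\label{sec:concl}
We have derived the asymptotic normality of the GMM estimator directly from the central
limit theorem for i.i.d.\ variables. The graph enters the proof of Theorem~\ref{th:AN} only
through the bound $\|e^{\bQ s}\|\le\sqrt d$. The same proof therefore applies to any causal
mixed moving average with a bounded kernel that satisfies the analogue of \eqref{eq:short}.
We have not determined the limit law of the estimator for $1<\alpha\le2$. The results of
\cite{GLT19} suggest that it need not be Gaussian when $\alpha<2$.

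\appendix
\section{Asymptotic theory for the GMM estimator}\label{app}

\subsection{A series representation}
For $t\in\Z$ and $j\ge0$, let $Z_{t,j}$ be the integral
\[
\int_{M_d^-}\int_{(t-1)\Delta}^{t\Delta}e^{\bQ((t+j)\Delta-s)}\Lambda(d\bQ,ds)
\]
minus its mean. It is the effect of the noise in the $t$-th sampling interval on the
observation made $j$ steps later. Since $\Lambda$ is independently scattered and
homogeneous in time, the sequences $\varepsilon_t:=(Z_{t,j})_{j\ge0}$, $t\in\Z$, are i.i.d.

\begin{lemma}\label{lem}
We have $X_{t\Delta}-\mu=\sum_{j\ge0}Z_{t-j,j}$ in $L^2$. Every coordinate $Z$ of $Z_{t,j}$
satisfies $\|Z\|_2\le C\beta_j$ and, if $\int\|x\|^4\nu(dx)<\infty$, also
$\|Z\|_4^2\le C\beta_j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
Apply \eqref{eq:mom} to a row $h^\top$ of the kernel. This gives
$\E(Z^2)\le\|\sL\|\beta_j^2$. Likewise, the remainder of the series after $k$ terms has
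second moment at most $C\sum_{j\ge k}\beta_j^2$, which tends to zero by \eqref{eq:exist}.
By \eqref{eq:bound}, we have $\|h\|^4\le d\|h\|^2$ and $\beta_j^2\le d\Delta$. Hence
$\E(Z^4)\le C(\beta_j^4+\beta_j^2)\le C\beta_j^2$.
\end{proof}

\subsection{Consistency}
\begin{proof}[Proof of Theorem~\ref{th:cons}]
By Lemma~\ref{lem}, $H_t$ is a fixed integrable function of the i.i.d.\ sequence
$(\varepsilon_{t+m},\varepsilon_{t+m-1},\dots)$. The ergodic theorem gives
$f_N(\xi_0)\to0$ almost surely. In the norm $|x|_N=(x^\top\bW_Nx)^{1/2}$, the minimising
property of $\est$ implies
\[
|g(\est)-g(\xi_0)|_N=|f_N(\xi_0)-f_N(\est)|_N\le2|f_N(\xi_0)|_N .
\]
Thus $\|g(\est)-g(\xi_0)\|^2\le4\|\bW_N\|\,\|\bW_N^{-1}\|\,\|f_N(\xi_0)\|^2
\xrightarrow{\mathrm P}0$, and Assumption~\ref{as:id} gives the claim.
\end{proof}

\subsection{The central limit theorem for the moment function}\label{app:clt}
\begin{theorem}\label{th:clt}
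Suppose that $\int\|x\|^4\nu(dx)<\infty$ and that \eqref{eq:short} holds. Then the series
$\FS$ converges absolutely, and $\sqrt Nf_N(\xi_0)\xrightarrow{d}\mathrm N(0,\FS)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Fix a vector $w$, and put $Y_t=w^\top(H_{t-m}-g(\xi_0))$ and $T_n=Y_1+\dots+Y_n$. By
stationarity and the Cram\'er-Wold device, it is enough to study $T_n/\sqrt n$.

\medskip\noindent\emph{Step 1: Multiplying out.}
The variable $Y_t$ is a centred polynomial of degree at most two in the coordinates of
\[
X_{(t-h)\Delta}-\mu=\sum_{i\ge0}Z_{t-h-i,\,i},\qquad 0\le h\le m .
\]
So it is a finite linear combination of these coordinates and of centred products of two of
them. Multiplying out the series produces three kinds of terms. We list them without
coordinate indices, together with the bounds on their $L^2$-norms that follow from
Lemma~\ref{lem}:
\[
\begin{array}{lll}
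Z_{t-h-i,\,i}, & & C\beta_i,\\[3pt]
Z_{t-h-i,\,i}\,Z_{t-h'-j,\,j}, & h+i\ne h'+j,\quad & C\beta_i\beta_j,\\[3pt]
Z_{t-h-i,\,i}\,Z_{t-h'-j,\,j}\ \text{ minus its mean},\quad & h+i=h'+j, & C(\beta_i+\beta_j).
\end{array}
\]
The second bound uses independence, and the third uses
$\|ZZ'\|_2\le\|Z\|_4^2+\|Z'\|_4^2$. In the third line, $i$ and $j$ determine each other
once $h$ and $h'$ are given. By \eqref{eq:short}, the bounds therefore have a finite sum.
Enumerating the terms, with their coefficients, we obtain
\begin{equation}\label{eq:series}
Y_t=\sum_{k\ge1}U^k_t,\qquad\sum_{k\ge1}u_k<\infty,\quad\text{where }u_k:=\|U^k_t\|_2 .
\end{equation}
The series converges absolutely in $L^2$, and its sum is $Y_t$ because products of
$L^2$-convergent partial sums converge in $L^1$.

Each $U_t^k$ is a fixed function of $\varepsilon_{t-q_k},\dots,\varepsilon_{t-p_k}$ for some
integers $0\le p_k\le q_k$. The list shows that it integrates to zero over the last of these
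variables, $\varepsilon_{t-p_k}$. Consequently, $\E(U_s^kU_t^l)=0$ unless $s-p_k=t-p_l$.
In particular, each $U^k$ is a white noise:
\begin{equation}\label{eq:white}
\Bigl\|\sum_{t\in J}U_t^k\Bigr\|_2=u_k\,|J|^{1/2}\qquad\text{for every finite }J\subset\Z .
\end{equation}
Moreover, each pair $(k,l)$ contributes to $\E(Y_0Y_t)$ for at most one $t$, so that
$\sum_t|\E(Y_0Y_t)|\le\sum_{k,l}u_ku_l<\infty$. The same reasoning applies when the two
factors come from different vectors $w$. Hence $\FS$ converges absolutely, and
\begin{equation}\label{eq:var}
\frac1n\|T_n\|_2^2=\sum_{|t|<n}\Bigl(1-\frac{|t|}n\Bigr)\E(Y_0Y_t)\longrightarrow
v:=w^\top\FS w .
\end{equation}

\noindent\emph{Step 2: Discarding the terms that reach into an earlier block.}
Fix a block length $b\in\mathbb N$ and set
\[
\eta_r=\sum_{k\ge1}\ \sum_{q_k<t\le b}U^k_{rb+t},\qquad
T_n^b=\sum_{0\le r<\lfloor n/b\rfloor}\eta_r .
\]
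Since $\eta_r$ is a fixed function of $\varepsilon_{rb+1},\dots,\varepsilon_{rb+b}$, the
$\eta_r$ are i.i.d. They are centred and square integrable by \eqref{eq:series}. In passing
from $T_n$ to $T_n^b$, we have discarded $\min\{q_k,b\}$ values of $U^k$ in each complete
block, and fewer than $b$ values at the end. By \eqref{eq:white} and the triangle
inequality,
\[
\frac{\|T_n-T_n^b\|_2}{\sqrt n}\le\omega_b+\sqrt{\frac bn}\,\sum_{k\ge1}u_k,
\qquad\text{where }\ \omega_b:=\sum_{k\ge1}u_k\min\Bigl\{\frac{q_k}b,1\Bigr\}^{1/2}.
\]
By dominated convergence, $\omega_b\to0$ as $b\to\infty$.

\medskip\noindent\emph{Step 3: Passing to the limit.}
Let $v_b=\E(\eta_0^2)/b$. Then $\|T_n^b\|_2^2/n\to v_b$, so Step~2 and \eqref{eq:var} give
$|\sqrt{v_b}-\sqrt v|\le\omega_b$. The Lindeberg-L\'evy theorem gives
$T_n^b/\sqrt n\xrightarrow{d}\mathrm N(0,v_b)$. Therefore, for every $x\in\R$,
\[
\limsup_{n\to\infty}\bigl|\E(e^{ixT_n/\sqrt n})-e^{-x^2v/2}\bigr|
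\le|x|\,\omega_b+\bigl|e^{-x^2v_b/2}-e^{-x^2v/2}\bigr| .
\]
Letting $b\to\infty$ shows that $T_n/\sqrt n\xrightarrow{d}\mathrm N(0,v)$.
\end{proof}

\subsection{Asymptotic normality}
\begin{proof}[Proof of Theorem~\ref{th:AN}]
Write $\bG$ for the Jacobian of $g$, and take an open ball in $\Xi$, centred at $\xi_0$, on
which $\bG$ is continuous. By Theorem~\ref{th:cons}, $\est$ lies in this ball with
probability tending to one. On that event, the first-order condition and the fundamental
theorem of calculus give
\[
\bG(\est)^\top\bW_Nf_N(\est)=0,\qquad f_N(\est)=f_N(\xi_0)-\bG_N(\est-\xi_0),
\]
where $\bG_N=\int_0^1\bG(\xi_0+s(\est-\xi_0))\,ds$. Both $\bG(\est)$ and $\bG_N$ converge
in probability to $-\Fb$, and $\Fb^\top\bW\Fb$ is invertible. So, with probability tending
to one,
\[
\sqrt N(\est-\xi_0)
=\bigl(\bG(\est)^\top\bW_N\bG_N\bigr)^{-1}\bG(\est)^\top\bW_N\,\sqrt Nf_N(\xi_0).
\]
The matrix in front of $\sqrt Nf_N(\xi_0)$ converges in probability to $-\mathbf M$. Now
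\eqref{eq:AN} follows from Theorem~\ref{th:clt} and Slutsky's lemma.
\end{proof}

\subsection{Identifiability of the parametric models}
\begin{proof}[Proof of Proposition~\ref{prop:id}]
Smoothness follows from \eqref{eq:second}, because $\bB$ is diagonalisable and the linear
equations for $\mu$ and $\bV$ are non-singular.

Let $i$ be the first node that has a neighbour, and let $e_i$ be the $i$-th unit vector.
Since $e_i^\top\bS e_i=0$ and $\bS e_i\ne0$, the expansion of $e_i$ in eigenvectors of $\bS$
involves two eigenvalues $a_-<0<a_+$. We claim that, for every real function $\psi$ on
$\sigma(\bB)$,
\begin{equation}\label{eq:tri}
\vech\bigl(\bV\psi(\bB)^\top\bigr)=0\quad\Longrightarrow\quad\psi(a_-)=\psi(a_+)=0 .
\end{equation}
To see this, put $u=\psi(\bB)^\top e_i$. The hypothesis gives $(\bV u)_j=0$ for $j\ge i$.
For $j<i$ we have $\bB e_j=0$, and hence $u_j=\psi(0)e_i^\top e_j=0$. Thus
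$u^\top\bV u=0$ and $u=0$. This means that $\psi(\bS)e_i=0$, which proves \eqref{eq:tri}.

Put $r_h^\pm=\ell(h\Delta(1+ca_\pm))$ for $0\le h\le m$. If $g(\xi)=g(\xi_0)$, then $\mu$
and $\bV$ agree at $\xi$ and $\xi_0$. By \eqref{eq:second} and \eqref{eq:tri}, so do the
$r_h^\pm$; here $\psi$ is the difference of the two functions $a\mapsto\ell(h\Delta(1+ca))$.
Likewise, if a directional derivative of $g$ vanishes at $\xi_0$, then so do those of
$\mu$, $\bV$ and $r_h^\pm$. It remains to show that these quantities determine $\xi$, both
globally and to first order.

In the Gamma model, the ratio
\[
\frac{\log r_1^+}{\log r_1^-}=\frac{\log(1+\Delta(1+ca_+))}{\log(1+\Delta(1+ca_-))}
\]
has a positive derivative in $c$, as both logarithms on the right are positive and
$a_-<0<a_+$. It determines $c$, and then $r_1^+$ determines $\alpha$.

In the mixture model we use Prony's classical argument. With
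$z_k=e^{-\lambda_k\Delta(1+ca_+)}\in(0,1)$ and $y=(1+ca_-)/(1+ca_+)$, we have
$r_h^+=\sum_k\phi_kz_k^h$ and $r_1^-=\sum_k\phi_kz_k^y$. The $r_h^+$ determine
$\sum_k\phi_kP(z_k)$ for every polynomial $P$ of degree less than $2n$. Such a polynomial
can take prescribed values at $2n$ points, so the pairs $(\phi_k,z_k)$ are determined. It
can also have prescribed values and slopes at $n$ points, so they are determined to first
order. Since $\partial r_1^-/\partial y<0$ and $dy/dc<0$, we next recover $y$ and $c$, and
then $\lambda_k$ and $w_k=\phi_k\lambda_k/\sum_j\phi_j\lambda_j$.

In both models, \eqref{eq:second} finally expresses $\mu_L$ and $\sL$ as smooth functions of
$(\vartheta,c,\mu,\bV)$.
\end{proof}

\end{document}
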